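# The Exact Integrality Gap of Convex Weakly Labeled SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the WellSVM relaxation of Li, Tsang, Kwok and Zhou can be from the mixed-integer program that it replaces. We determine the worst-case ratio of the two optimal values for every number $N\ge3$ of examples and every set of candidate labelings. The ratio is (i) one when the labels are known up to a global sign; (ii) exactly $1/(N^2\sin^4\frac{\pi}{2N})$ when they are unconstrained; and (iii) infinite in all other cases, which include the usual class balance constraints. The upper bound in (ii) comes from a rounding procedure that turns a combination of classifiers into a single classifier without reducing the margin of any example. It rests on a new inequality for coverings of the sphere by zones, which refines the zone theorem of Jiang and Polyanskii. For hard margins, regular polygons are the only worst-case data sets.

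## 1. Introduction

When training labels are missing, an SVM has to choose them together with the classifier. The result is a mixed-integer program (MIP), which is often replaced by a convex relaxation. Early relaxations were based on semidefinite programming (SDP) (Xu et al., 2005; De Bie and Cristianini, 2006). Li et al. (2009, 2013) proposed WellSVM, which optimizes over the convex hull of the label matrices $yy^\top$. Since no smaller convex set contains these matrices, WellSVM is at least as tight as every relaxation of this kind.

That result compares relaxations with each other. It does not say how close the tightest one comes to the MIP. We measure this by the *integrality gap*, the largest possible ratio of the two optimal values. The answer depends on what is known about the labels:

- *Labels are determined.* If only one labeling is allowed, up to a global sign, there is nothing to relax and the gap is one.
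- *Labels are unconstrained.* This is maximum margin clustering by a hyperplane through the origin. We show that the gap for $N$ examples is exactly
$$\Gamma_N=\frac{1}{N^2\sin^4(\pi/2N)}\sim\frac{16}{\pi^4}N^2 .$$
- *Labels are partially constrained.* This covers semi-supervised learning with two or more labeled examples, and clustering with a balance constraint. Here the gap is infinite, even for fixed $N$.

The main work lies in the upper bound $\Gamma_N$. The unit vectors that give an example a small margin form a zone on the sphere, so a data set has small margin when its zones cover the sphere. Known covering theorems bound the total width of such zones, and this is not enough to reach $\Gamma_N$. We prove an inequality that also takes their directions into account.

Section 2 sets up the problem and reviews earlier bounds. Section 3 states the main theorem and develops the rounding procedure. Section 4 treats constrained labels, and Section 5 concludes. The covering inequality is proved in Appendix A.

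Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb S$ is the unit sphere of $\mathbb R^d$ with $d\ge2$, $\odot$ is the entrywise product, and $(a)_+=\max\{a,0\}$. We assume $N\ge3$ and write
$$\vartheta=\frac{\pi}{2N},\qquad \lambda_N=N\sin^2\vartheta,\qquad\text{so that}\qquad \Gamma_N=\lambda_N^{-2}.$$

## 2. Convex Relaxation of Weak-Label Learning

Let $x_1,\dots,x_N\in\mathbb R^d$ be feature vectors with Gram matrix $K$. Since $d$ is arbitrary, this covers every kernel. Let $\mathcal B\subseteq\{\pm1\}^N$ be a nonempty set of candidate labelings and let $C>0$. The weakly labeled SVM without offset is
$$\mathrm{OPT}=\min_{y\in\mathcal B}\min_{w}\ \frac12\|w\|^2+C\sum_{i=1}^N\big(1-y_i\langle w,x_i\rangle\big)_+ .\tag{1}$$
By SVM duality, $\mathrm{OPT}=\min_{y\in\mathcal B}\max_{\alpha\in\mathcal A}G(\alpha,y)$, where $\mathcal A=[0,C]^N$ and
$$G(\alpha,y)=\mathbf 1^\top\alpha-\tfrac12\alpha^\top(K\odot yy^\top)\alpha .$$
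WellSVM exchanges the minimum and the maximum. By Proposition 1 of Li et al. (2013), its value is
$$\mathrm{WELL}=\max_{\alpha\in\mathcal A}\min_{y\in\mathcal B}G(\alpha,y)=\min_{\mu}\max_{\alpha\in\mathcal A}\sum_{t:\,y_t\in\mathcal B}\mu_tG(\alpha,y_t),\tag{2}$$
where $\mu$ ranges over probability vectors. We have $0<\mathrm{WELL}\le\mathrm{OPT}$, and we define
$$\operatorname{gap}(\mathcal B)=\sup_{d,\;x_1,\dots,x_N,\;C}\ \frac{\mathrm{OPT}}{\mathrm{WELL}} .$$
Fixing $C$ does not change this supremum, because the data can be rescaled. Requiring $K$ to be positive definite does not change it either, because both values are continuous in $K$.

### 2.1 State-of-the-Art Bounds

We know of no earlier study of $\operatorname{gap}(\mathcal B)$. For unconstrained labels, however, bounds can be drawn from two lines of work.

The first analyzes the basic SDP relaxation of the hard-margin problem. Luo et al. (2007) showed that its gap is at most $27N^2/\pi$, and that equally spaced directions in the plane give a gap of order $N^2$. Karnin et al. (2012) used the same example for maximum margin clustering.

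The second consists of plank theorems. For unit vectors $u_1,\dots,u_N$, the theorems of Bang (1951) and Ball (1991) give $w\in\mathbb S$ with $|\langle w,u_i\rangle|\ge1/N$ for all $i$. So do the recent strong polarization inequalities (Martínez and Ortega-Moreno, 2026; Galicer et al., 2026). The optimal constant is $\sin\vartheta$. To state the result behind it, define the *zone*
$$Z(u,\theta)=\{w\in\mathbb S:\ |\langle w,u\rangle|\le\sin\theta\},\qquad u\in\mathbb S,\quad 0\le\theta\le\pi/2 .$$
Jiang and Polyanskii (2017, Theorem 1) proved a conjecture of Fejes Tóth: if the zones $Z(u_i,\theta_i)$ cover $\mathbb S$, then $\sum_i\theta_i\ge\pi/2$. For positive widths, equality holds only if the lines $\mathbb Ru_i$ are coplanar and, in cyclic order, consecutive lines are at angle $\theta_i+\theta_{i+1}$.

Combined with Proposition 1 below, the constants $1/N$ and $\sin\vartheta$ bound the gap by $N^2$ and by $1/\sin^2\vartheta\sim0.405N^2$, respectively. The true value is $\Gamma_N\sim0.164N^2$. No analysis of the basic SDP can reach this value, as we explain in Section 3.4.

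## 3. The Integrality Gap of WellSVM

In this section, we state the main result and prove it for unconstrained labels. Since $G(\alpha,y)=G(\alpha,-y)$, only the set $\mathcal B^\pm=\mathcal B\cup(-\mathcal B)$ matters.

**Theorem 1.** *For $N\ge3$ and every nonempty $\mathcal B\subseteq\{\pm1\}^N$,*
$$\operatorname{gap}(\mathcal B)=\begin{cases}1&\text{if }|\mathcal B^\pm|=2,\\[2pt] \Gamma_N&\text{if }\mathcal B^\pm=\{\pm1\}^N,\\[2pt] \infty&\text{otherwise.}\end{cases}$$

The first case is immediate, since $G$ then does not depend on $y\in\mathcal B$. The second is proved in Section 3.3 and the third in Section 4.

### 3.1 The Primal Problem

We use the following standard form of multiple kernel learning (Bach et al., 2004; see also Li et al., 2013, Section 4.1.2).

**Proposition 1.** *$\mathrm{WELL}$ is the minimum, over finite families of pairs $(y_t,v_t)\in\mathcal B\times\mathbb R^d$, of*
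$$\frac12\Big(\sum_t\|v_t\|\Big)^2+C\sum_{i=1}^N\Big(1-\sum_ty_{ti}\langle v_t,x_i\rangle\Big)_+ .\tag{3}$$

*Proof.* Merging pairs with the same labeling does not increase (3), so we may take one pair for each labeling. For fixed $\mu$, the inner maximum in (2) is the dual of an SVM with features $(\sqrt{\mu_t}\,y_{ti}x_i)_t$ and all labels positive. Let $(\omega_t)_t$ be its weight vector and put $v_t=\sqrt{\mu_t}\,\omega_t$. Its loss is then the second term of (3). By the Cauchy–Schwarz inequality, $\sum_t\|\omega_t\|^2\ge(\sum_t\|v_t\|)^2$. For given $v_t$, equality is obtained by taking $\mu_t$ proportional to $\|v_t\|$. ∎

Thus WellSVM lets several classifiers add up their margins, at the price of the sum of their norms.

### 3.2 A Directional Zone Inequality

The following inequality is our main tool.

**Theorem 2.** *Suppose that the zones $Z(u_i,\theta_i)$, $i=1,\dots,N$, cover $\mathbb S$, and that $\sin\theta_i\le3/4$ for all $i$. Then every $z\in\mathbb R^d$ with $\|z\|\le\sqrt3/2$ satisfies*
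$$\sum_{i=1}^N\big(\theta_i-|\langle z,u_i\rangle|\sin\theta_i\big)\ \ge\ \frac\pi2-\|z\| .\tag{4}$$

The proof is given in Appendix A. For $z=0$, (4) is the zone theorem in this range of widths. Choosing the best $z$ of norm $\sqrt3/2$ gives
$$\sum_i\theta_i\ \ge\ \frac\pi2+\frac{\sqrt3}{2}\Big(\max_{y\in\{\pm1\}^N}\Big\|\sum_iy_i\sin\theta_i\,u_i\Big\|-1\Big).$$
By Bang's argument, the longest signed sum has norm at least one for every covering (Jiang and Polyanskii, 2017, proof of Theorem 1). Theorem 2 says that any excess over one must be paid for by additional width.

### 3.3 Rounding to a Single Classifier

**Theorem 3.** *For all $x_1,\dots,x_N$ and $v_1,\dots,v_T$ in $\mathbb R^d$, there is $w\in\mathbb R^d$ with*
$$\|w\|\le\frac1{\lambda_N}\sum_t\|v_t\|\qquad\text{and}\qquad|\langle w,x_i\rangle|\ge\sum_t|\langle v_t,x_i\rangle|\quad\text{for all }i .$$

*Proof.* We may assume that all $v_t$ are nonzero and $\sum_t\|v_t\|=1$. Write $x_i=\|x_i\|u_i$ with $u_i\in\mathbb S$, and put $h_i=\sum_t|\langle v_t,u_i\rangle|\le1$. Let
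$$k_N=\frac{\lambda_N}{\sin2\vartheta}=\frac N2\tan\vartheta=\frac\pi4\cdot\frac{\tan\vartheta}{\vartheta}.$$
Then $\pi/4\le k_N\le k_3=\sqrt3/2$. Also $\lambda_N\le3/4$, since $\lambda_3=3/4$ and $\lambda_N\le\pi^2/(4N)$.

Fix $\epsilon\in[0,1)$ and define $\theta_i$ by $\sin\theta_i=(1-\epsilon)\lambda_Nh_i\le3/4$. Among the unit vectors $v_t/\|v_t\|$, let $\hat v$ maximize $\sum_i|\langle\hat v,u_i\rangle|\sin\theta_i$. Averaging with the weights $\|v_t\|$ shows that this maximum is at least
$$\sum_ih_i\sin\theta_i=\frac{\sum_i\sin^2\theta_i}{(1-\epsilon)\lambda_N}.$$
Set $z=(1-\epsilon)k_N\hat v$.

The function $\theta\mapsto\theta-\sin^2\theta/\sin2\vartheta$ has derivative $1-\sin2\theta/\sin2\vartheta$. Its unique maximum on $[0,\pi/2-\vartheta]$ is therefore at $\vartheta$. This interval contains every $\theta_i$, because $\arcsin(3/4)<\pi/3$. Hence
$$\sum_i\big(\theta_i-|\langle z,u_i\rangle|\sin\theta_i\big)\le\sum_i\Big(\theta_i-\frac{\sin^2\theta_i}{\sin2\vartheta}\Big)\le\frac\pi2-k_N=\frac\pi2-\|z\|-\epsilon k_N .\tag{5}$$
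For $\epsilon>0$, Theorem 2 shows that the zones $Z(u_i,\theta_i)$ do not cover $\mathbb S$. So some unit vector $w$ has $|\langle w,u_i\rangle|>(1-\epsilon)\lambda_Nh_i$ for all $i$. Take a limit point of these vectors as $\epsilon\to0$ and divide it by $\lambda_N$. ∎

*Proof of Theorem 1 for unconstrained labels.* We may take $\mathcal B=\{\pm1\}^N$. Apply Theorem 3 to a minimizer of (3), and label the examples by the signs of $\langle w,x_i\rangle$. No loss term increases, and the regularizer grows by a factor of at most $\Gamma_N$. Thus $\mathrm{OPT}\le\Gamma_N\mathrm{WELL}$.

For the lower bound, we use the planar example of Luo et al. (2007), namely $x_j=(\cos2j\vartheta,\sin2j\vartheta)$ for $j=1,\dots,N$. The lines $x_j^\perp$ cut the plane into $2N$ sectors of angle $2\vartheta$. Every $w$ therefore has $|\langle w,x_j\rangle|\le\|w\|\sin\vartheta$ for some $j$. For $C\ge1/\sin^2\vartheta$, this gives
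$$\mathrm{OPT}\ge\min_{r\ge0}\Big\{\frac{r^2}2+C(1-r\sin\vartheta)_+\Big\}=\frac1{2\sin^2\vartheta}.$$
Let $v_1,\dots,v_N$ have length $\sin\vartheta$ and bisect $N$ consecutive sectors, and let $y_{tj}=\operatorname{sign}\langle v_t,x_j\rangle$. For each $j$,
$$\sum_ty_{tj}\langle v_t,x_j\rangle=\sin\vartheta\sum_{t=1}^N\sin\big((2t-1)\vartheta\big)=\sin^2(N\vartheta)=1 .$$
Proposition 1 gives $\mathrm{WELL}\le\frac12N^2\sin^2\vartheta$, and so $\mathrm{OPT}/\mathrm{WELL}\ge\Gamma_N$. ∎

### 3.4 Margins and the Basic SDP Relaxation

For unconstrained labels, the best hard margin and its WellSVM relaxation are
$$\rho=\max_{w\in\mathbb S}\min_i|\langle w,x_i\rangle|,\qquad \rho_W=\min_{\alpha\ge0,\ \mathbf 1^\top\alpha=1}\ \max_{y\in\{\pm1\}^N}\Big\|\sum_i\alpha_iy_ix_i\Big\| .$$
These quantities also describe the $\nu$-SVM variant of Li et al. (2013, Section 3.1). Its exact and relaxed values are $-\rho^2/2$ and $-\rho_W^2/2$, computed for features with Gram matrix $K+I/C$.

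**Proposition 2.** *For nonzero $x_1,\dots,x_N$, we have $\rho\ge\lambda_N\rho_W$. Equality holds if and only if the points $\pm x_i$ are the vertices of a regular $2N$-gon.*

*Proof.* The minimax theorem for bilinear functions gives
$$\rho_W=\max\Big\{\min_i\sum_ty_{ti}\langle v_t,x_i\rangle:\ \sum_t\|v_t\|\le1\Big\}>0,$$
where $y_t$ runs over all labelings. Theorem 3 now gives the inequality, and the example above gives equality for the polygon.

Conversely, suppose that $\rho=\lambda_N\rho_W$. Follow the proof of Theorem 3 with optimal $v_t$ and $\epsilon=0$. Since $\|x_i\|h_i\ge\rho_W$, we can define angles $\tilde\theta_i\le\theta_i$ by $\sin\tilde\theta_i=\rho/\|x_i\|$. By the definition of $\rho$, the zones $Z(u_i,\tilde\theta_i)$ cover $\mathbb S$. Hence so do the zones $Z(u_i,\theta_i)$.

Theorem 2 then forces equality in (5), so all $\theta_i$ equal $\vartheta$. The zone theorem gives $\sum_i\tilde\theta_i\ge\pi/2$, so all $\tilde\theta_i$ equal $\vartheta$ as well, and the $x_i$ have equal norms. Its equality case shows that the lines $\mathbb Rx_i$ are coplanar and equally spaced. ∎

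The basic SDP relaxes $\rho^2$ to the maximum of $\min_ix_i^\top Wx_i$ over $W\succeq0$ with trace one. On the polygon, $W=I/2$ gives the ratio $1/(2\sin^2\vartheta)\sim0.203N^2$. This exceeds $\Gamma_N$, because $N\sin\vartheta\ge3/2$. WellSVM therefore has a strictly better worst case than the basic SDP for every $N\ge3$.

### 3.5 Computational Complexity

The proof of Theorem 2 constructs an explicit function $\Phi$ on the sphere, given in (12). When (4) fails, $\Phi$ can be increased from any point that lies in a zone. This leads to the following procedure.

> **Algorithm 1.** Rounding along great circles.
>
> 1. Given $v_t$ with $\sum_t\|v_t\|=1$ and $\epsilon\in(0,1)$, compute $u_i$, $\theta_i$ and $z$ as in the proof of Theorem 3.
> 2. Form $\Phi$ with smoothing parameter $\delta=\epsilon/(1000N)$, and choose any $w\in\mathbb S$.
> 3. While $w\in Z(u_j,\theta_j)$ for some $j$, replace $w$ by a maximizer of $\Phi$ on the great circle through $w$ and $u_j$.
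> 4. Output $w/((1-\epsilon)\lambda_N)$.

The output satisfies Theorem 3 with $(1-\epsilon)\lambda_N$ in place of $\lambda_N$. The input need not be optimal, so any iterate of the cutting plane algorithm of Li et al. (2013) can be used.

**Proposition 3.** *Algorithm 1 stops after $O(N^4/\epsilon^4)$ one-dimensional maximizations, uniformly in $d$ and $T$.*

The proof is given in Appendix B.

## 4. Two Kinds of Label Constraints

In this section, we prove the last case of Theorem 1. We may assume that $\mathcal B=-\mathcal B$ and $2<|\mathcal B|<2^N$.

Let $I$ be a minimal set of coordinates on which $\mathcal B$ misses some sign pattern $\sigma\in\{\pm1\}^I$. By symmetry, $|I|\ge2$ and $-\sigma$ is also missed. The two cases below exhaust the possibilities, and each is named after the problem in which it typically arises.

In each construction, we specify only some of the examples. The others are taken orthonormal and orthogonal to the specified ones. Adding $\sum_iy_{1i}x_i$, summed over these other examples, to $v_1$ gives each of them margin one in (3). This increases $\sum_t\|v_t\|$ by at most $\sqrt N$.

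### 4.1 Semi-Supervised Learning

Suppose that $|I|=2$, say $I=\{1,2\}$. Then the product of the first two labels is constant on $\mathcal B$, as happens when both examples are labeled. After changing the sign of the second example and its label if necessary, these two labels always agree.

Since $|\mathcal B|>2$, we may reorder the other examples so that $\mathcal B$ contains labelings $y_1=(1,1,1,\dots)$ and $y_2=(1,1,-1,\dots)$. For $M>0$, take
$$x_1=(1,M),\quad x_2=(1,-M),\quad x_3=(0,1),\qquad v_1=\tfrac12(1,1),\quad v_2=\tfrac12(1,-1).$$
All three margins in (3) equal one, so $\mathrm{WELL}\le\frac12(\sqrt2+\sqrt N)^2$.

If a single classifier $w$ has total hinge loss below $1/2$, its first two coordinates satisfy $|w_1|>M|w_2|$ and $|w_2|>1/2$. Thus $\mathrm{OPT}\ge\min\{C/2,M^2/8\}$. The ratio is unbounded as $C,M\to\infty$.

### 4.2 Clustering

Suppose that $n=|I|\ge3$, as happens under a balance constraint $|\mathbf 1^\top y|\le\beta$ with $\beta<N$. By minimality, for each $t\in I$ there is $y_t\in\mathcal B$ that agrees with $\sigma$ on $I\setminus\{t\}$. It must differ from $\sigma$ at $t$.

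Fix a unit vector $u$. For $i,t\in I$, take $x_i=\sigma_iu$ and $v_t=u/(n-2)$. Each margin in (3) equals $((n-1)-1)/(n-2)=1$, so $\mathrm{WELL}\le\frac12(3+\sqrt N)^2$.

For any $y\in\mathcal B$, the products $y_i\sigma_i$ with $i\in I$ take both signs. Hence the loss in (1) is at least
$$(1-\langle w,u\rangle)_++(1+\langle w,u\rangle)_+\ge2,$$
and $\mathrm{OPT}\ge2C$. Letting $C\to\infty$ completes the proof of Theorem 1. ∎

For every $\mathcal B$, Theorem 3 still gives a classifier whose objective, under its own predicted labels, is at most $\Gamma_N\mathrm{WELL}$. What can fail is that these labels belong to $\mathcal B$. One can instead impose balance on the real-valued outputs by centering the features, as in Chapelle and Zien (2005). For clustering, the labels are then unconstrained and the bound $\Gamma_N$ applies.

## 5. Conclusion

We determined the integrality gap of WellSVM for every set of candidate labelings. Apart from the trivial case, it is finite only for unconstrained labels, where it equals $1/(N^2\sin^4\frac{\pi}{2N})$. Because WellSVM uses the convex hull, no convex relaxation of the set of label matrices has a smaller gap.

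These are worst-case results, and the relaxation may be much tighter on particular data. We have not treated the multi-instance formulation, whose integer variables select instances. We also do not know whether Theorem 2 holds for all widths and all $\|z\|\le1$.

## Appendix A. Proof of Theorem 2

Ortega-Moreno (2021) and Zhao (2022) proved the zone theorem for equal widths by maximizing a product of linear forms on the sphere. Glazyrin et al. (2023) handled unequal widths by cutting zones into thin parallel slices. We use a continuous version of this method, in which each zone carries a logarithmic potential. The new step is a correction to this potential, depending on $z$, which acts as an infinitesimal tilt of the slices.

A *frame* is an orthonormal pair $(w,\tau)$. For a smooth function $U$ on $\mathbb R^d$, put $g(t)=U(w\cos t+\tau\sin t)$ and
$$\mathcal LU(w,\tau)=\frac1{2\pi}\int_0^\pi\frac{g(t)+g(-t)-2g(0)}{1-\cos t}\,dt .\tag{6}$$
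This is the negative half-Laplacian along a great circle. It is linear in $U$, continuous in the frame and even in $\tau$. For $g(t)=\cos n(t-t_0)$, it equals $-n\cos nt_0$. If $w$ maximizes $U$ on $\mathbb S$, then $\mathcal LU(w,\tau)\le0$ for every $\tau$.

### A.1 Logarithmic Potentials

For a smooth, even, compactly supported $f:\mathbb R\to\mathbb R$, define the smooth function
$$P_f(a)=\int f(s)\ln|a-s|\,ds .$$
For $b\neq0$, write $s_\xi=\sqrt{a^2+b^2+\xi^2}$ and
$$D_f(a,b)=\pi|b|f(a)+2\int_0^\infty f(s_\xi)\frac{\xi^2}{b^2+\xi^2}\,d\xi .$$

**Lemma 1.** *Let $u,q\in\mathbb R^d$, and let $(w,\tau)$ be a frame with $a=\langle u,w\rangle$ and $b=\langle u,\tau\rangle\neq0$. At this frame,*
$$\mathcal L\big[P_f(\langle u,\cdot\rangle)\big]=D_f(a,b)-\int f,\tag{7}$$
$$\mathcal L\big[\langle q,\cdot\rangle P_f'(\langle u,\cdot\rangle)\big]=\langle q,w\rangle\,\partial_aD_f+\langle q,\tau\rangle\,\partial_bD_f,\tag{8}$$
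*where*
$$\partial_aD_f=\pi|b|f'(a)+2\int_0^\infty\frac{af'(s_\xi)}{s_\xi}\frac{\xi^2}{b^2+\xi^2}\,d\xi,\qquad \partial_bD_f=-2b\int_0^\infty\frac{f(s_\xi)-f(a)}{b^2+\xi^2}\,d\xi .$$

*Proof.* Write $a\cos t+b\sin t=r\cos(t-t_0)$ with $r=\sqrt{a^2+b^2}$. For $\operatorname{Im}s>0$, let $S(s)=\sqrt{s^2-r^2}$, with the branch satisfying $S(s)\sim s$ at infinity. Put $\zeta=(s-S(s))/r$. Then $|\zeta|<1$ and
$$r\cos(t-t_0)-s=-\frac r{2\zeta}\big(1-\zeta e^{i(t-t_0)}\big)\big(1-\zeta e^{-i(t-t_0)}\big).$$
Expanding the logarithms in power series gives
$$\mathcal L\big[\ln|\langle u,\cdot\rangle-s|\big]=2\operatorname{Re}\sum_{n\ge1}\zeta^n\cos nt_0=\operatorname{Re}\frac{S(s)}{s-a}-1 .$$
Apply this at $s+i\eta$ with $s$ real, integrate against $f(s)$, and let $\eta\downarrow0$. On the left, the potentials converge to $P_f$ locally in $C^2$, since derivatives can be placed on $f$.

On the right, $S$ extends continuously to the real axis. It is Lipschitz near $a$ because $|a|<r$, and $S(a)=i|b|$. Write
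$$\frac{S(s)}{s-a}=\frac{i|b|}{s-a}+\frac{S(s)-S(a)}{s-a}.$$
The real part of the first term is a multiple of the Poisson kernel and contributes $\pi|b|f(a)$. The second term is locally bounded. Its real part tends to $\sqrt{s^2-r^2}/|s-a|$ for $|s|>r$, and to zero for $|s|<r$, $s\ne a$. Since $f$ is even, it contributes
$$\int_r^\infty f(s)\sqrt{s^2-r^2}\,\frac{2s}{s^2-a^2}\,ds .$$
The substitution $s=s_\xi$ proves (7).

Differentiating (7) with respect to $u$ in the direction $q$ gives (8). The formula for $\partial_aD_f$ is immediate. For $\partial_bD_f$, use $\partial_bf(s_\xi)=(b/\xi)\,\partial_\xi f(s_\xi)$ and integrate by parts. This gives
$$\partial_bD_f=\pi\operatorname{sign}(b)f(a)-2b\int_0^\infty\frac{f(s_\xi)}{b^2+\xi^2}\,d\xi,$$
which is the stated expression because $\int_0^\infty(b^2+\xi^2)^{-1}d\xi=\pi/(2|b|)$. ∎

### A.2 The Potential of a Zone

**Lemma 2.** *Let $Z(u,\theta)$ be a zone with $\sin\theta\le3/4$, let $\|z\|\le\sqrt3/2$, and let $0<\delta\le10^{-3}$. There are a smooth function $U$ and a number $m\le2(\theta-\langle z,u\rangle\sin\theta)+4\delta$ such that:*

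*(i) $\mathcal LU(w,\tau)+m=\pi(1-\langle z,\tau\rangle)$ whenever $w\in Z(u,\theta)$ and $\tau$ is the unit tangent vector at $w$ pointing toward $u$;*

*(ii) $\mathcal LU(w,\tau)+m\ge0$ for every frame.*

*Proof. Construction.* Put $z_1=\langle z,u\rangle$, $q=z-z_1u$ and $c_s=\sqrt{1-s^2}$. For $\varphi\in(\theta,\theta+\delta)$, define
$$f_\varphi(s)=\frac1{c_s}-z_1,\qquad e_\varphi(s)=\frac{\cos\varphi}{c_s}-1\qquad\text{for }|s|<\sin\varphi,$$
and let both functions vanish elsewhere. Let $f$ and $e$ be their averages over $\varphi$, with respect to a smooth probability density compactly supported in $(\theta,\theta+\delta)$. Both are smooth and even. Since the $e_\varphi$ are uniformly Lipschitz, $e'$ is the average of the $e_\varphi'$. Set
$$U(w)=P_f(\langle u,w\rangle)+\langle q,w\rangle P_e'(\langle u,w\rangle),\qquad m=\int f .$$
As $\int f_\varphi=2(\varphi-z_1\sin\varphi)$, the bound on $m$ holds.

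*A formula for $\mathcal LU$.* Let $a=\langle u,w\rangle$ and $b=\langle u,\tau\rangle$. By continuity and evenness in $\tau$, it suffices to consider $b>0$. Then $|a|<1$, and we can write
$$w=au+c_a\omega,\qquad\tau=bu-\frac{ab}{c_a}\,\omega+\tau_\perp,$$
where $u,\omega,\tau_\perp$ are orthogonal, $\|\omega\|=1$ and $\|\tau_\perp\|\le1$. Put $z_2=\langle z,\omega\rangle$ and $z_3=\langle z,\tau_\perp\rangle$. Then
$$z_1^2+z_2^2+z_3^2\le\frac34,\qquad\langle q,w\rangle=c_az_2,\qquad\langle q,\tau\rangle=z_3-\frac{ab}{c_a}z_2 .$$
By Lemma 1 and Fubini's theorem, $\mathcal LU+m$ is the average over $\varphi$ of
$$Q_\varphi=\pi b\big(f_\varphi(a)+c_az_2e_\varphi'(a)\big)-2b\langle q,\tau\rangle J+2\int_0^\infty R(s_\xi)\frac{\xi^2}{b^2+\xi^2}\,d\xi,$$
where
$$J=\int_0^\infty\frac{e_\varphi(s_\xi)-e_\varphi(a)}{b^2+\xi^2}\,d\xi,\qquad R(s)=f_\varphi(s)+ac_az_2\frac{e_\varphi'(s)}s .$$
If $|a|>\sin\varphi$, then $Q_\varphi=0$. The single value of $\varphi$ with $|a|=\sin\varphi$ does not affect the average. So assume $|a|<\sin\varphi$, and put $c=\cos\varphi$. Note that $c\ge\sqrt7/4-\delta>0.66$. Substituting $e_\varphi'(s)=cs/c_s^3$ gives
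$$Q_\varphi=\frac{\pi b}{c_a}\Big[1-z_1c_a+z_2a\nu-z_3\frac{2c_aJ}\pi\Big]+2\int_0^\infty R(s_\xi)\frac{\xi^2}{b^2+\xi^2}\,d\xi,\qquad\nu=\frac c{c_a}+\frac{2bJ}\pi .\tag{9}$$

*Proof of (i).* Here $|a|<\sin\varphi$ for every $\varphi$, and $\tau=c_au-a\omega$. Thus $b=c_a$, $z_3=0$ and $s_\xi\ge1$. It follows that $R(s_\xi)=0$ and $J=(1-c/c_a)\pi/(2b)$, so $\nu=1$. Then (9) becomes
$$Q_\varphi=\pi(1-z_1c_a+z_2a)=\pi(1-\langle z,\tau\rangle).$$

*Proof of (ii).* We show that the bracket and the integrand in (9) are both nonnegative.

Since $0\le e_\varphi(s_\xi)-e_\varphi(a)\le1-c/c_a$, we have $J\ge0$ and $0\le\nu\le1$. As a function of $s^2$, $e_\varphi(s)$ is convex on $[0,\sin^2\varphi]$ and constant afterwards. The integrand of $J$ is a difference quotient of this function, because $b^2+\xi^2=s_\xi^2-a^2$. It is therefore at most the quotient between $a^2$ and $\sin^2\varphi$, which equals $(1-c/c_a)/(c_a^2-c^2)$. It is also at most $(1-c/c_a)/\xi^2$. Hence
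$$c_aJ\le(c_a-c)\int_0^\infty\min\Big\{\frac1{c_a^2-c^2},\frac1{\xi^2}\Big\}\,d\xi=2\sqrt{\frac{c_a-c}{c_a+c}},$$
and so
$$\Big(\frac{2c_aJ}\pi\Big)^2\le\frac{16}{\pi^2}\cdot\frac{1-c}{1+c}\le\frac{16}{\pi^2}\cdot\frac{0.34}{1.66}<\frac13 .\tag{10}$$
By the Cauchy–Schwarz inequality and (10), the bracket in (9) is at least
$$1-\frac{\sqrt3}2\sqrt{c_a^2+a^2+\frac13}=0 .$$

It remains to check that $R(s)\ge0$ for $|a|<s<\sin\varphi$, since $R$ vanishes for larger $s$. In this range, $c\le c_s$ and
$$c_sR(s)=1-z_1c_s+z_2\frac{ac_ac}{c_s^2}\ \ge\ 1-\frac{\sqrt3}2\sqrt{c_s^2+\frac{a^2(1-a^2)}{c_s^2}} .\tag{11}$$
If $s^2\le1/2$, then $a^2(1-a^2)\le s^2c_s^2$, so the expression under the root is at most $1$. Otherwise it is at most $\frac12+\frac1{4(0.66)^2}<\frac43$. In both cases, (11) is nonnegative. ∎

### A.3 The Maximum Principle

Consider any zones $Z(u_i,\theta_i)$ with $\sin\theta_i\le3/4$, and any $z$ with $\|z\|\le\sqrt3/2$. Replacing $u_i$ by $-u_i$ if necessary, assume that $\langle z,u_i\rangle\ge0$. Let $U_i$ and $m_i$ be given by Lemma 2 for the $i$-th zone.

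Choose a smooth even $f_0$ with $0\le f_0\le1$, equal to one on $[-\|z\|,\|z\|]$ and to zero outside $[-\|z\|-\delta,\|z\|+\delta]$. Put $U_0=P_{f_0}(\langle z,\cdot\rangle)$ and $m_0=\int f_0\le2\|z\|+2\delta$. By (7) and continuity,
$$\mathcal LU_0(w,\tau)+m_0\ge\pi|\langle z,\tau\rangle|$$
for every frame. (For $z=0$, this holds because $U_0$ is constant.) Define
$$\Phi=U_0+U_1+\dots+U_N .\tag{12}$$

Let $w\in Z(u_j,\theta_j)$, and let $\tau$ point toward $u_j$. Apply Lemma 2(i) to $U_j$, Lemma 2(ii) to the other zones, and the inequality above to $U_0$. Summing gives
$$\mathcal L\Phi(w,\tau)\ge\pi-\sum_{i=0}^Nm_i\ge2\Big[\frac\pi2-\|z\|-\sum_{i=1}^N\big(\theta_i-|\langle z,u_i\rangle|\sin\theta_i\big)\Big]-(4N+2)\delta .\tag{13}$$
If the zones cover $\mathbb S$, then (13) applies at a maximizer of $\Phi$ on $\mathbb S$, where its left side is nonpositive. Letting $\delta\to0$ proves (4). ∎

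## Appendix B. Proof of Proposition 3

Choose the averaging densities in Lemma 2, and the two transitions of $f_0$, by rescaling fixed smooth profiles to width $\delta$. The functions $f$, $e'$ and $f_0$ are then supported in $[-1,1]$, and their $j$-th derivatives are $O(\delta^{-j})$ for $j=0,1,2$. Since $P_f'=P_{f'}$, we have $|\Phi|=O(N)$ on $\mathbb S$. Moreover, the second derivative of $\Phi$ along any great circle is bounded in absolute value by some $M=O(N/\delta^2)$.

Consider one execution of step 3. By (5), (13) and $k_N\ge\pi/4$,
$$\mathcal L\Phi(w,\tau)\ge2\epsilon k_N-(4N+2)\delta\ge\epsilon .$$
Let $\Delta$ be the increase of $\Phi$ in this step. The numerator in (6) is at most $\min\{Mt^2,2\Delta\}$, and $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$. Hence
$$\epsilon\le\frac\pi4\int_0^\infty\min\Big\{M,\frac{2\Delta}{t^2}\Big\}\,dt=\frac\pi2\sqrt{2M\Delta}.$$
Each step thus increases $\Phi$ by at least $2\epsilon^2/(\pi^2M)$. The number of steps is $O(NM/\epsilon^2)=O(N^4/\epsilon^4)$. ∎
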